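# Zero-Error Capacity and a Log-Star Law for Optimal Prediction of Time-Varying Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—How fast can a data generating process vary and still be predicted as well as by an oracle who knows it? We study this question for general scoring rules and arbitrary closed, shift-invariant families of parameter paths, with observations independent given the path. First, we give a necessary and sufficient condition for attaining the oracle score. It implies that attainability survives any change of the noise that has bounded relative entropy and preserves the optimal forecasts. Second, for finite model classes with unique optimal forecasts, we show that the largest entropy rate of these forecasts in a predictable family is a zero-error capacity, although the predictor may err $o(T)$ times in $T$ steps. Third, when that capacity vanishes, or when the distributions overlap as Gaussians do, we show that the largest ε-entropy compatible with regret $O(T^\gamma)$, $1/2<\gamma<1$, is $C^*T/\log^*T$ to first order. Here $\log^*$ is the iterated logarithm, and $C^*$ is the Shannon capacity of the parameters that the optimal forecast ignores.**

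***Index Terms*—Function flows; ε-entropy; Optimal prediction; Scoring rules; Time series; Zero-error capacity.**

## I. Introduction

The parameters of a time series may jump, drift, or follow seasonal patterns. Ding, Zhou and Tarokh [1] asked when such a series can be predicted with the same average score as an oracle. They proved this possible when abrupt changes are rare relative to the ε-entropy of the model class. They handled smooth variations by exponential weighting of deterministic trajectories, which they call function flows. Their conditions are sufficient. They leave open what is necessary, and whether anything is lost by using flows.

A small example shows why a converse is not a matter of counting. Let $Y_t\sim\mathcal N(\mu_t,\sigma_t^2)$ be scored by squared error, so that the optimal forecast is $\mu_t$. The variances in one period may form a codeword for the means in the next. With long periods, the means can then carry fresh information at a fixed rate and still be predicted with arbitrarily small average regret. Thus the entropy rate of the optimal forecasts gives no uniform lower bound on the regret. The same issue arises whenever the data contain a leading indicator.

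Sharp or nearly sharp regret bounds are known for particular kinds of variation, such as a given number of changes [2]–[4]. For general variation, Min and Russo [5] bound the regret from above by the entropy rate of the optimal actions, and give lower bounds for particular instances. McGoff and Nobel [6] show that dynamical models of zero entropy can be fitted consistently in noise, and that least squares can fail when the entropy is positive. Feder, Merhav and Gutman [7] relate predictability to compressibility for noiseless binary sequences. These results do not limit what an arbitrary predictor can extract from a noisy indicator. We therefore ask:

**(Q1) Exactly which families of parameter paths can be predicted with the oracle score?**

**(Q2) How complex can the optimal forecasts of such a family be?**

Our answers involve Shannon's zero-error capacity [8], [9]. This capacity is known to govern state estimation when the error must stay bounded almost surely [10]. Stationary codes with two-sided decoders can transmit perfectly at all rates below the ordinary capacity [11], [12], though in general only with infinite expected coding time [13]. Our predictors have unlimited memory and need only a vanishing *average* error. The zero-error capacity arises here from causality and time homogeneity.

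**Contributions and outline:** Section II states the problem. Section III answers (Q1). Section IV answers (Q2) at the linear scale, with an exact threshold for finite classes. Section V answers it when the threshold is zero, with the exact order $T/\log^*T$ and the exact constant. The converses rest on a finite form of the Rokhlin–Sinai principle that the remote past has zero entropy [14]. We select a scale by the pigeonhole principle, as in Tao's entropy decrement argument [15]. Section V shows that the tower-type loss of this argument is real in our problem.

## II. Background and Problem Setup

### A. Notation

Logarithms are natural, and $\log^*T$ is the number of applications of $\log_2$ needed to bring $T$ to a value at most one. We write KL, $\chi^2$ and $I$ for relative entropy, chi-square divergence and mutual information.

The model class $\{g_\theta:\theta\in\Theta\}$ consists of laws on a standard Borel space $\mathcal Y$, and $\Theta$ may be infinite dimensional. Given a *path* $\boldsymbol\theta=(\theta_1,\theta_2,\dots)$, the observations $Y_t\sim g_{\theta_t}$ are independent. A *predictor* $\varphi$ issues at time $t$ a forecast $\varphi_t\in\mathcal A$, which is a measurable function of $Y_{1:t-1}$ and an independent random seed. It is *deterministic* if it ignores the seed.

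### B. Scoring rules and the oracle

For a measurable score $s:\mathcal A\times\mathcal Y\to\mathbb R$, put
$$D(\theta,a)=\sup_{a'}\mathbb E_\theta\{s(a,Y)-s(a',Y)\},\qquad \mathrm{Reg}_T(\boldsymbol\theta,\varphi)=\sum_{t=1}^TD(\theta_t,\varphi_t).$$
A forecast $a$ is *optimal* for $\theta$ if $D(\theta,a)=0$. A proper scoring rule is the case $\mathcal A=\Theta$ with $D(\theta,\theta)=0$. As in [1], the oracle score is attained if, for optimal forecasts $a_t^*$,
$$\frac1T\sum_{t=1}^T\{s(\varphi_t,Y_t)-s(a_t^*,Y_t)\}\to0\quad a.s.\tag{1}$$

The following two assumptions hold throughout.

**Assumption 1.** *$\Theta$ is a compact metric space, and $\chi^2(g_\theta\|g_{\theta'})\to0$ uniformly as the distance between $\theta$ and $\theta'$ tends to zero.*

**Assumption 2.** *$\mathcal A$ is a compact metric space, $D$ is continuous, and no forecast is optimal for every $\theta$. Also $|s(a,y)-s(a',y)|\le Z(y)$, where $\mathbb E_\theta Z(Y)^2\le1$ for all $\theta$.*

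The constant 1 is a normalization, and gives $0\le D\le1$. Assumption 1 covers all finite classes and compact families of nondegenerate Gaussians. It also covers sup-norm compact sets of densities bounded away from zero.

**Definition 1.** *A homogeneous family is a nonempty closed set $\mathcal F\subseteq\Theta^{\mathbb N}$ that contains $(\theta_2,\theta_3,\dots)$ whenever it contains $(\theta_1,\theta_2,\dots)$. It is predictable if one predictor satisfies (1) on each of its paths. Its minimax regret is $R(T)=\inf_\varphi\sup_{\boldsymbol\theta\in\mathcal F}\mathbb E\,\mathrm{Reg}_T(\boldsymbol\theta,\varphi)$.*

Homogeneity says that the analyst's assumptions do not depend on when observation began. The paths with at most $M_n$ changes in every window of length $n$ form such a family. So do the orbits of any continuous map of $\Theta$.

**Definition 2.** *A flow is a fixed sequence $f\in\mathcal A^T$, that is, a deterministic predictor that ignores the data. The ε-entropy $H_T(\varepsilon)$ is the logarithm of the least number of flows such that every path in $\mathcal F$ has regret at most $\varepsilon T$ under one of them. The entropy rate is $h(\mathcal F)=\lim_{\varepsilon\to0}\limsup_TH_T(\varepsilon)/T$.*

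### C. Nuisance sets and examples

We call $\Theta_a=\{\theta:D(\theta,a)=0\}$ the *nuisance set* of $a$. Some results use one of the following further assumptions.

**Assumption 3** (Overlap). *There are a law $\nu$ and a constant $K>0$ with $\mathrm{KL}(\nu\|g_\theta)\le K$ for all $\theta$.*

**Assumption 4** (Finite class). *$\Theta$, $\mathcal Y$ and $\mathcal A$ are finite, and each $\theta$ has a unique optimal forecast $a^*(\theta)$.*

**Example 1** (Mean and variance). Let $g_\theta=\mathcal N(\mu,\sigma^2)$ with $|\mu|\le1$ and $1\le\sigma\le2$. Use a multiple of the squared error on $\mathcal A=[-1,1]$. Assumption 3 holds, and each nuisance set is a scale family.

**Example 2** (Leading indicator). Let $\theta=(u,v)$ and $Y=(Y',Y'')$ take finitely many values. The target $Y'$ has law $p_u$, where the $p_u$, $u\in\mathcal U$, are at least two distinct laws of full support. Independently, the indicator $Y''$ is the output of a channel with input $v$, Shannon capacity $C$ and zero-error capacity $C_0$. Take $\mathcal A=\mathcal U$ and a multiple of the score $-\log p_a(Y')$. Assumption 4 holds.

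## III. Which Families Are Predictable

### A. Algorithmic description

Our positive results use the standard exponential weights algorithm [2]. We apply it to predictors that may read the data, and not only to flows.

**Algorithm 1.** *Input:* deterministic predictors $\varphi^k$, prior probabilities $\pi_k$, and $\eta>0$. At time $t$, issue $\varphi_t^k$ with probability
$$p_{t,k}\propto\pi_k\exp\Big\{-\eta\sum_{t'<t}s(\varphi^k_{t'},Y_{t'})\Big\}.$$

**Definition 3.** *A deterministic predictor is $(\varepsilon,\lambda)$-reliable for a path if $\mathbb E\exp(\lambda\,\mathrm{Reg}_T)\le\exp(\lambda\varepsilon T)$. Let $H_T(\varepsilon,\lambda)$ be the logarithm of the least number of deterministic predictors such that each path in $\mathcal F$ has a reliable one.*

A reliable predictor exceeds regret $2\varepsilon T$ with probability at most $e^{-\lambda\varepsilon T}$. For large $\lambda$, it must therefore succeed even on highly atypical data. Clearly $H_T(\varepsilon,\lambda)\le H_T(\varepsilon)$.

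### B. Theoretical analysis

**Theorem 1** (Characterization). *For a homogeneous family $\mathcal F$, the following are equivalent.*

*(i) $\mathcal F$ is predictable.*

*(ii) $R(T)=o(T)$.*

*(iii) $H_T(\varepsilon,\lambda)=o(T)$ for all $\varepsilon,\lambda>0$.*

*If $\Theta$ and $\mathcal Y$ are finite, they are also equivalent to:*

*(iv) For each $\varepsilon>0$ there are $e^{o(T)}$ deterministic predictors such that, for each path, one of them has regret at most $\varepsilon T$ on every observation sequence of positive probability.*

*Under Assumption 3, they are also equivalent to:*

*(v) $h(\mathcal F)=0$.*

**Corollary 1** (Invariance under changes of the noise). *Let a second class $\{g'_\theta\}$ and score $s'$ satisfy Assumptions 1 and 2 on the same spaces. Suppose that $\sup_\theta\mathrm{KL}(g'_\theta\|g_\theta)<\infty$, and that each forecast optimal for $\theta$ in the first problem is optimal for $\theta$ in the second. Then every homogeneous family predictable in the first problem is predictable in the second.*

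*Proof:* See the Appendix.

**Remark 1.** By (iv), statistical evidence is needed to supply only $o(T)$ bits. Anything else that a successful predictor learns can be deduced from which observations are possible. In Example 2, predictability depends only on the positions of the zeros in the channel matrix. Under Assumption 3, weighting flows as in [1] gives regret $o(T)$ whenever any method does.

## IV. Finite Classes: The Zero-Error Threshold

### A. Theoretical analysis

Suppose Assumption 4 holds. For $f\in\mathcal A^n$, let $\mathrm{perm}(f)$ be the number of distinct rearrangements of $f$. Let $\alpha(f)$ be the largest number of words in $\Theta_{f_1}\times\dots\times\Theta_{f_n}$ whose observation laws have pairwise disjoint supports. Thus $\alpha(f)$ is the size of the best zero-error code that leaves the optimal forecasts equal to $f$. Define
$$C_0^*=\sup_{n\ge1}\ \max_{f\in\mathcal A^n}\ \frac1n\log\min\{\mathrm{perm}(f),\alpha(f)\}.$$

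We have $C_0^*>0$ exactly when some nuisance set $\Theta_a$ contains two parameters with disjoint supports. Indeed, if none does then $\alpha\le1$. If one does, take $f=(a,a')$ with $a'\ne a$ and $\Theta_{a'}\neq\emptyset$.

**Theorem 2** (Exact threshold). *Under Assumption 4,*
$$\sup\{h(\mathcal F):\mathcal F\text{ homogeneous and predictable}\}=C_0^*.$$

*Proof:* See the Appendix.

**Remark 2.** In Example 2, $C_0^*=\min\{\log|\mathcal U|,C_0\}$. Suppose $|\mathcal U|=3$ and the indicator is $v$ or $v+1$ modulo 5, each with positive probability. By Lovász's theorem [9], the threshold is $\frac12\log5$.

### B. Inference without prediction

It is shown in [1] that prediction can succeed where inference of the changes fails. The reverse also occurs. Take Example 2 with $C>0=C_0$, and let the $u_t$ be i.i.d. with full support and entropy below $C$. Kieffer [12] proved that an ergodic source of entropy below capacity can be sent with zero error probability by stationary encoding and decoding. So there is a stationary choice of the $v_t$ for which the two-sided record determines every $u_t$ almost surely. Yet a homogeneous family that contains these paths almost surely has positive entropy rate, and by Theorem 2 it is not predictable.

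## V. Zero Threshold: The Log-Star Law

Let
$$C^*=\sup_{a\in\mathcal A}\ \sup I(\theta;Y),$$
where the inner supremum is over finitely supported random $\theta\in\Theta_a$, with $Y\sim g_\theta$. In Example 1 this is the capacity of the scale family. In Example 2 it is $C$. It is zero for a strictly proper scoring rule.

**Theorem 3** (Exact order and constant).

*(i) Suppose that Assumption 3 holds, or that Assumption 4 holds and $C_0^*=0$. If a homogeneous family has $R(T)=O(T^\gamma)$ for some $\gamma<1$, then for every $\varepsilon>0$,*
$$\limsup_{T\to\infty}\frac{H_T(\varepsilon)}{T/\log^*T}\le C^*.$$

*(ii) For every $0<c<C^*$ there are a homogeneous family with $R(T)=O(\sqrt{T\log T})$ and an $\varepsilon>0$ such that*
$$\liminf_{T\to\infty}\frac{H_T(\varepsilon)}{T/\log^*T}\ge c.$$

**Corollary 2.** *In Example 2 with $C>0$, there is a homogeneous family with $R(T)=O(\sqrt{T\log T})$ on which every predictor that uses the data only through the scores $s(\cdot,Y_t)$ has worst-case expected regret $\Omega(T/\log^*T)$.*

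*Proof:* See the Appendix.

**Remark 3.** The iterated logarithm has a simple origin. An observer who has just arrived can decode only short announcements of the future. An announcement of length $n$ fails with exponentially small probability, so it serves for exponentially many steps, after which a longer one must take over. About $\log^*T$ lengths are needed at once, and they share the capacity $C^*$.

**Remark 4.** Corollary 2 applies to exponential weighting of any set of flows, with or without the mixing step of [1]. Such methods can therefore have almost linear regret where $O(\sqrt{T\log T})$ is possible.

## VI. Conclusion

We have characterized the homogeneous families that admit the oracle score, and determined how complex their optimal forecasts can be. The nuisance sets act as a channel from the future. Its zero-error capacity governs the linear term, and its Shannon capacity governs the term of order $T/\log^*T$ when the linear term vanishes.

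Three matters remain open. 1) We have not treated observations that are dependent given the path, which [1] allows. 2) Theorem 2 does not cover ties between optimal forecasts. 3) We make no claim of computational efficiency.

## Appendix: Technical Proofs

We use the Donsker–Varadhan inequality: for bounded $X$,
$$\mathbb E_QX\le\log\mathbb E_Pe^X+\mathrm{KL}(Q\|P).\tag{A.1}$$
We also use that the mutual information across a product of channels is at most the sum of the mutual informations across its factors.

### Proofs for Section III

**Lemma 1.** *For every $k$ and every observation sequence, Algorithm 1 satisfies*
$$\sum_{t\le T}\sum_jp_{t,j}s(\varphi_t^j,Y_t)-\sum_{t\le T}s(\varphi^k_t,Y_t)\le\frac{\log(1/\pi_k)}\eta+\frac\eta2\sum_{t\le T}Z(Y_t)^2 .$$
*With a uniform prior on $e^H$ predictors and a suitable $\eta$, its expected regret exceeds that of each of them by at most $\sqrt{2TH}$.*

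*Proof:* This is the usual argument [2]. Subtract $\inf_as(a,Y_t)$, so that the losses $l_{t,j}$ lie in $[0,Z(Y_t)]$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the logarithm of the total weight grows at step $t$ by at most $-\eta\sum_jp_{t,j}l_{t,j}+\eta^2Z(Y_t)^2/2$. It starts at 0 and ends at least at $\log\pi_k-\eta\sum_tl_{t,k}$. ∎

**Lemma 2.** *Let $\mathcal W$ be a finite set, and consider objects each of which covers a subset of $\mathcal W$. Suppose every random $W\in\mathcal W$ can be coupled with a random object $\Psi$ such that $I(W;\Psi)\le I_0$ and $\Psi$ covers $W$ with probability at least $1-\beta>0$. Then $\mathcal W$ is covered by at most*
$$(1+\log|\mathcal W|)\exp\{(I_0+\log2)/(1-\beta)\}$$
*objects.*

*Proof:* Let $p$ be the covering probability under the product of the marginals. Data processing gives $(1-\beta)\log(1/p)\le I_0+\log2$. So some object covers mass at least $p_*=\exp\{-(I_0+\log2)/(1-\beta)\}$. Apply this repeatedly, with $W$ uniform on the uncovered elements. After $k$ steps at most $|\mathcal W|e^{-kp_*}$ elements remain. ∎

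The following construction is used in all the converses.

**Cells.** Fix $\delta\in(0,1]$. By Assumption 1, partition $\Theta$ into $N$ cells within which $\chi^2(g_\theta\|g_{\theta'})\le\delta^2$. Let $\bar\theta$ be a fixed representative of the cell of $\theta$. Within a cell, Cauchy–Schwarz and Assumption 2 give
$$|D(\theta,a)-D(\theta',a)|\le\delta.\tag{A.2}$$
Let $\mathcal W=\{\bar\theta_{1:T}:\boldsymbol\theta\in\mathcal F\}$, so that $|\mathcal W|\le N^T$. For each $w\in\mathcal W$, fix a path $\boldsymbol\theta^w\in\mathcal F$ that gives rise to it.

**Blocks.** Suppose $R(T)=o(T)$, and fix $\Gamma\ge0$ and $n_0\in\mathbb N$. Choose $n_i$ to be a proper multiple of $n_{i-1}$ with
$$R(n_i)<\delta e^{-\Gamma n_{i-1}}n_i.\tag{A.3}$$
Let $m$ be the largest index with $n_m\le\sqrt T$. Then $m\to\infty$ with $T$. Discarding fewer than $\sqrt T$ final steps changes any regret by at most $\sqrt T$. We therefore treat $T$ as a multiple of $n_m$ and add this error at the end.

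Split $\{1,\dots,T\}$ into consecutive *level-$i$ blocks* of length $n_i$. For a block $B$ of level $i-1$, let $B^-$ be the part of its level-$i$ block that precedes it.

On each level-$i$ block, restart a predictor whose worst-case expected regret is below the right side of (A.3). This bound holds on every block by homogeneity. Fixing the seed and $Y_{B^-}$ leaves a deterministic predictor $\Psi_B$ on $B$, which reads only observations in $B$. For measurability we identify $\Psi_B$ with the pair formed by the seed and $Y_{B^-}$.

Let $r(w,\psi)$ be the expected regret of a deterministic predictor $\psi$ on a word $w$ of parameters. Given the path, $Y_B$ is independent of $\Psi_B$. Hence, for every path in $\mathcal F$ and $1\le i\le m$,
$$\mathbb E\sum_{B\text{ of level }i-1}r(\theta_B,\Psi_B)\le\delta e^{-\Gamma n_{i-1}}T.\tag{A.4}$$

**Lemma 3.** *Let $\boldsymbol\theta$ be random with finite support, and let $X_t$ be the output of a memoryless channel with input $\theta_t$. Put $V_i=\sum_{B\text{ of level }i}I(\theta_B;X_B)$. Then*
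$$V_{i-1}-V_i=\sum_{B\text{ of level }i-1}I(X_{B^-};X_B).$$

*Proof:* For a block $P$ of level $i$, the chain rule gives $I(\theta_P;X_P)=\sum_{B\subset P}I(\theta_P;X_B\mid X_{B^-})$. Each summand equals $I(\theta_P,X_{B^-};X_B)-I(X_{B^-};X_B)$. Since the channel is memoryless, the first term is $I(\theta_B;X_B)$. ∎

**Lemma 4.** *Let $c(w,\psi)\ge0$ be a cost, and let $\kappa>0$. Suppose $\mathbb E\sum_Bc(\bar\theta_B,\Psi_B)\le\kappa T$ for every path in $\mathcal F$ and each level $0,\dots,m-1$. Then there are at most*
$$\exp\{2T(1+\log N)/m+O(\log T)\}=e^{o(T)}$$
*sequences $(\psi_B)$, each indexed by the blocks of one level, such that every path has $\sum_Bc(\bar\theta_B,\psi_B)\le2\kappa T$ for one of them.*

*Proof:* Let $W\in\mathcal W$ be random, generate $Y$ from $\boldsymbol\theta=\boldsymbol\theta^W$, and put $X_t=(\bar\theta_t,Y_t)$. Then
$$I(\theta_t;X_t)\le\log N+\mathbb E\,\mathrm{KL}(g_{\theta_t}\|g_{\bar\theta_t})\le\log N+1,$$
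so $V_0\le T(1+\log N)$. Since $V_m\ge0$, Lemma 3 gives a level at which
$$\sum_BI(\Psi_B;W_B)\le\sum_BI(X_{B^-};X_B)\le T(1+\log N)/m .$$
Given $W$, draw the $\tilde\Psi_B$ independently, each from the conditional law of $\Psi_B$ given $W_B$. This is a product channel, so $I(W;\tilde\Psi)\le T(1+\log N)/m$. The expected total cost is unchanged, so the cost is at most $2\kappa T$ with probability at least $1/2$. Apply Lemma 2. ∎

**Proof of Theorem 1**

The sum in (1) differs from $\mathrm{Reg}_T$ by a martingale whose increments have variance at most 1. So (1) is equivalent to $\mathrm{Reg}_T/T\to0$ a.s.

*(i) ⇒ (ii).* Let $\varphi$ satisfy (1), and put $\rho_t(\boldsymbol\theta)=\mathbb E D(\theta_t,\varphi_t)$. These functions are continuous on the compact set $\mathcal F$. Their Cesàro means are bounded and tend to zero pointwise, hence weakly in $C(\mathcal F)$. By Mazur's lemma, for each $\delta>0$ there is a probability vector $(q_1,\dots,q_L)$ with $\sum_lq_l\rho_l\le\delta$ on $\mathcal F$.

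At time $t>L$, draw $l$ from $q$ and apply $\varphi_l$ to the last $l-1$ observations. With $\sigma$ the shift, the expected regret is at most
$$L+\sum_{\tau=0}^{T-1}\sum_lq_l\rho_l(\sigma^\tau\boldsymbol\theta)\le L+\delta T.$$

*(ii) ⇒ (i).* Use successive epochs of lengths $j=1,2,\dots$. In epoch $j$, run afresh a predictor with expected regret at most $R(j)+1$. The epoch regrets are independent, lie in $[0,j]$, and have means $o(j)$. Since $\sum_jj^2/j^4<\infty$, Kolmogorov's strong law shows that the first $k$ of them sum to $o(k^2)$ a.s. An unfinished epoch adds $O(\sqrt T)$.

*(iii) ⇒ (ii).* By Jensen's inequality, a reliable predictor has expected regret at most $\varepsilon T$. Lemma 1 gives $R(T)\le\varepsilon T+\sqrt{2TH_T(\varepsilon,\lambda)}$.

*(ii) ⇒ (iii).* For a word $w$ of length $n$, put
$$d_\lambda(w,\psi)=\lambda^{-1}\log\mathbb E_w\exp\{\lambda\,\mathrm{Reg}_n(w,\psi)\}.$$
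This is nondecreasing in $\lambda$, so we may assume $\lambda\ge1$. If $w$ and $w'$ lie letter by letter in the same cells, then (A.2) and Cauchy–Schwarz give
$$\mathbb E_{w'}e^{\lambda\mathrm{Reg}_n(w',\psi)}\le e^{\lambda\delta n}(1+\delta^2)^{n/2}\big(\mathbb E_we^{2\lambda\mathrm{Reg}_n(w,\psi)}\big)^{1/2}.$$
Hence
$$d_\lambda(w',\psi)\le d_{2\lambda}(w,\psi)+2\delta n.\tag{A.5}$$
Since $e^x\le1+xe^x$, we also have $d_{4\lambda}(w,\psi)\le e^{4\lambda n}r(w,\psi)$. With $\Gamma=4\lambda$, (A.4) yields at each level
$$\mathbb E\sum_Bd_{4\lambda}(\theta_B,\Psi_B)\le\delta T.\tag{A.6}$$

By (A.5) with $2\lambda$ in place of $\lambda$, Lemma 4 applies with $c=d_{2\lambda}$ and $\kappa=3\delta$. Concatenate each resulting sequence $(\psi_B)$ into one predictor. Its block regrets are independent, so $d_{2\lambda}$ adds over blocks. By (A.5), every path has a predictor with $d_\lambda\le8\delta T+\sqrt T$. Thus $H_T(9\delta,\lambda)=o(T)$, and $\delta$ is arbitrary.

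*(iii) ⇔ (iv).* Clearly (iv) implies (iii). Conversely, let $p_0$ be the least positive value of $g_\theta(y)$. On each sequence of positive probability, a reliable predictor satisfies $p_0^Te^{\lambda\mathrm{Reg}_T}\le e^{\lambda\varepsilon T}$. For large $\lambda$ this gives $\mathrm{Reg}_T\le2\varepsilon T$.

*(iii) ⇔ (v).* Condition (v) says that $H_T(\varepsilon)=o(T)$ for all $\varepsilon$, which implies (iii). Conversely, take $\delta=\varepsilon\le1$ and $\lambda=K/\varepsilon$. For a random $W\in\mathcal W$, select from an optimal collection a predictor reliable for $\boldsymbol\theta^W$. Feed it independent samples from $\nu$ in place of the data. The output is a random flow whose mutual information with $W$ is at most $H_T(\varepsilon,\lambda)$. By (A.1), its expected regret on $\boldsymbol\theta^W$ is at most $2\varepsilon T$. Markov's inequality, Lemma 2 and (A.2) give $H_T(5\varepsilon)\le2H_T(\varepsilon,\lambda)+O(\log T)$. ∎

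**Proof of Corollary 1**

Let $D'$ be the regret function of the second problem, and let $K'$ bound the relative entropies. Fix $\kappa>0$. Since $D>0$ on the compact set $\{D'\ge\kappa\}$, there is $\Lambda$ with $D'\le\kappa+\Lambda D$.

By (A.1), a predictor that is $(\varepsilon,\lambda)$-reliable in the first problem has expected regret at most $\{\kappa+\Lambda(\varepsilon+K'/\lambda)\}T$ in the second. By Theorem 1(iii) and Lemma 1, aggregating these predictors adds $o(T)$. Let $\varepsilon\to0$ and $\lambda\to\infty$, then $\kappa\to0$, and apply Theorem 1 to the second problem. ∎

### Proofs for Section IV

Take the cells to be single points. Let $\Delta$ and $p_0$ be the least positive values of $D$ and of $g_\theta(y)$. Call $w\in\Theta^n$ *safe* for a deterministic predictor $\psi$ if $\psi$ outputs the word $a^*(w)$ of optimal forecasts on every observation sequence that is possible under $w$.

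If $w$ is not safe, then $r(w,\psi)\ge\Delta p_0^n$. With $\Gamma=1+\log\{1/(\Delta p_0)\}$, (A.4) therefore gives at each level
$$\mathbb E\sum_B|B|\,\mathbf 1\{\theta_B\text{ is not safe for }\Psi_B\}\le\delta T.\tag{A.7}$$

**Lemma 5.** *The list $\{a^*(w):w\in\Theta^n\text{ is safe for }\psi\}$ has at most $(n+1)^{|\mathcal A|}e^{nC_0^*}$ members. If $C_0^*=0$, it has at most one.*

*Proof:* Let $w$ and $w'$ be safe, and suppose their forecast words first differ at time $t$. No $y_{1:t-1}$ is possible under both, since $\psi_t$ would then take two values. So for some $t'<t$, the laws of $w_{t'}$ and $w'_{t'}$ have disjoint supports. These two parameters lie in the same nuisance set, which proves the second claim.

Now consider the members of the list that are rearrangements of one sorted word $f$. There are at most $\mathrm{perm}(f)$ of them. Choose a safe word for each. Sort its letters by their optimal forecasts, keeping the time order among letters with equal forecasts. The sorted words lie in $\Theta_{f_1}\times\dots\times\Theta_{f_n}$.

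For any two of them, the original forecast words agree up to the time $t'$ found above. So position $t'$ moves to the same place in both, and the two sorted words have disjoint supports. Hence there are also at most $\alpha(f)$ members. Finally, there are at most $(n+1)^{|\mathcal A|}$ choices of $f$. ∎

**Proof of Theorem 2**

*Upper bound.* Let $\mathcal F$ be predictable, so that $R(T)=o(T)$. Apply Lemma 4 to the cost in (A.7). For each resulting sequence $(\psi_B)$, form all flows that use on each block a member of the list of $\psi_B$. Use a fixed word if that list is empty. Every path has such a flow with regret at most $2\delta T+\sqrt T$. The blocks have length at least $n_0$, so Lemma 5 gives
$$\limsup_TH_T(3\delta)/T\le C_0^*+|\mathcal A|\log(n_0+1)/n_0 .$$
Let $n_0\to\infty$ and $\delta\to0$.

*Lower bound.* Fix a sorted $f\in\mathcal A^n$ with $M=\min\{\mathrm{perm}(f),\alpha(f)\}\ge1$. Choose $M$ rearrangements of $f$, called messages. Assign them $M$ codewords in $\Theta_{f_1}\times\dots\times\Theta_{f_n}$ with disjoint supports.

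Given messages $\mu_1,\mu_2,\dots$, let the $k$th block of the path be the codeword of $\mu_{k+1}$, permuted by the inverse of the permutation that sorts $\mu_k$. The optimal forecasts in this block are $\mu_k$. Let $\mathcal F$ consist of all shifts of these paths. It is a homogeneous family.

A predictor that knows the block boundaries and $\mu_k$ recovers $\mu_{k+1}$ from block $k$ without error. So one of $nM$ fixed predictors has regret at most $n$. By Lemma 1 and Theorem 1, $\mathcal F$ is predictable.

Let $F=\lfloor T/n\rfloor$. A flow with regret at most $\varepsilon T$ differs from the message sequence in at most $\varepsilon T/\Delta$ blocks. It therefore covers at most $\sum_{j\le\varepsilon T/\Delta}\binom FjM^j$ of the $M^F$ message sequences. Letting $\varepsilon\to0$ gives $h(\mathcal F)\ge n^{-1}\log M$. ∎

### Proofs for Section V

We use the redundancy–capacity theorem [16]. It states that if the supremum $C$ of $I(\theta;Y)$ over finitely supported inputs from a set is finite, then some law $Q$ satisfies $\mathrm{KL}(g_\theta\|Q)\le C$ on that set.

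**Lemma 6.** *For every $\kappa>0$ there are $\Lambda<\infty$ and a measurable, finitely valued map $a\mapsto Q_a$ such that, for all $\theta$ and $a$,*
$$\mathrm{KL}(g_\theta\|Q_a)\le C^*+\kappa+\Lambda D(\theta,a).$$

*Proof:* Let $\bar g$ be the average law of the cell representatives for $\delta=1$. Then $\chi^2(g_\theta\|\bar g)$ is bounded in $\theta$, so $C^*<\infty$.

Fix $a$. Take a law from the redundancy–capacity theorem for $\Theta_a$, or any law if $\Theta_a$ is empty. Mix it with a small enough multiple of $\bar g$ that the result $Q$ has $\mathrm{KL}(g_\theta\|Q)<C^*+\kappa$ on $\Theta_a$. The densities $dg_\theta/dQ$ are bounded in $L^2(Q)$ and continuous in $\theta$ in $L^1(Q)$. By uniform integrability, $\theta\mapsto\mathrm{KL}(g_\theta\|Q)$ is continuous and bounded.

The set where it is at least $C^*+\kappa$ is compact and disjoint from $\Theta_a$. So $D(\theta,a')$ is bounded away from zero on that set, for all $a'$ near $a$. The claim therefore holds with this $Q$ on a neighborhood of $a$. Cover $\mathcal A$ by finitely many such neighborhoods. ∎

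**Proof of Theorem 3(i)**

Fix $\varepsilon\in(0,1]$ and $\kappa>0$, take $\Lambda$ from Lemma 6, and let $\delta<\varepsilon/6$.

*Step 1: forecasts made before a block begins.* At each level we construct words $A_B\in\mathcal A^B$, depending only on $Y_{B^-}$ and independent randomness, such that on every path
$$\mathbb E\sum_tD(\theta_t,A_t)\le2\delta T.\tag{A.8}$$
Under Assumption 3, take $\lambda=\max\{1,K/\delta\}$ and $\Gamma=4\lambda$. Let $A_B$ be the output of $\Psi_B$ on independent samples from $\nu$. Then (A.1) and (A.6) give (A.8).

Under Assumption 4 with $C_0^*=0$, take $\Gamma$ as in (A.7). Let $A_B$ be the only member of the list of $\Psi_B$ in Lemma 5, or a fixed word if the list is empty. Then (A.7) gives (A.8).

*Step 2: the number of levels.* Take $n_0=1$. Since $R(T)=O(T^\gamma)$, condition (A.3) holds with $n_i=2^{Ln_{i-1}}$ for a large integer $L$. The numbers $x_i=2Ln_i$ satisfy $x_i\le2^{x_{i-1}}$, and $x_{m+1}>\sqrt T$. Hence $m\ge\log^*T-O(1)$.

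*Step 3: choosing a level.* Let $W\in\mathcal W$ be random, generate $Y$ from $\boldsymbol\theta=\boldsymbol\theta^W$, and apply Lemma 3 with $X_t=Y_t$. Let $\varphi_t$ be the forecast of the predictor restarted on level-1 blocks. For each value of its seed, $Q_{\varphi_t}$ is a function of $Y_{\{t\}^-}$. The chain rule, Lemma 6 and (A.4) give
$$V_1=\sum_tI(\boldsymbol\theta;Y_t\mid Y_{\{t\}^-})\le\sum_t\mathbb E\,\mathrm{KL}(g_{\theta_t}\|Q_{\varphi_t})\le(C^*+\kappa+\Lambda\delta)T .$$
Put $\zeta=(C^*+\kappa+\Lambda\delta)/(m-1)$. By Lemma 3, at one of the levels $1,\dots,m-1$,
$$\sum_BI(A_B;Y_B)\le\sum_BI(Y_{B^-};Y_B)\le\zeta T.$$

Given $(W,Y)$, draw the $\tilde A_B$ independently, each from the conditional law of $A_B$ given $Y_B$. Then $W\to Y\to\tilde A$ is a Markov chain, and
$$I(W;\tilde A)+I(Y;\tilde A\mid W)=I(Y;\tilde A)\le\zeta T.\tag{A.9}$$

*Step 4: the redrawn flow has small regret.* Fix $a_0\in\mathcal A$. Put $\xi(a,y)=s(a,y)-s(a_0,y)$ and $\bar\xi(\theta,a)=\mathbb E_\theta\xi(a,Y)$. The pair $(\tilde A_t,Y_t)$ has the law of $(A_t,Y_t)$, and $A_t$ is independent of $Y_t$ given $W$. Therefore
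$$\mathbb E\sum_t\{D(\theta_t,\tilde A_t)-D(\theta_t,A_t)\}=\mathbb E\sum_t\{\bar\xi(\theta_t,\tilde A_t)-\xi(\tilde A_t,Y_t)\}.$$

We bound the right side by the method of [17]. Split $\xi$ according to whether $Z(y)\le z$. The part with $Z>z$ contributes at most $2T/z$, since $|\xi|\le Z^2/z$ there.

For the other part, fix $W$ and the flow. By Hoeffding's lemma the centered sum $S$ satisfies $\log\mathbb Ee^{xS}\le x^2Tz^2/2$. Given $W$, apply (A.1) to the joint law of $(\tilde A,Y)$ and the product of its marginals. By (A.9), this part contributes at most $xTz^2/2+\zeta T/x$ for every $x>0$, and hence at most $zT\sqrt{2\zeta}$.

With $z=\zeta^{-1/4}$, the total is at most $4\zeta^{1/4}T$. Since $\zeta\to0$, (A.8) gives $\mathbb E\sum_tD(\theta_t,\tilde A_t)\le3\delta T$ for large $T$.

*Step 5: covering.* Say that a flow covers $w$ if its regret on $\boldsymbol\theta^w$ is at most $\varepsilon T/2$. By (A.9) and Markov's inequality, Lemma 2 applies with $I_0=\zeta T$ and $\beta=6\delta/\varepsilon$. By (A.2), for large $T$ every path has regret at most $\varepsilon T/2+\delta T+\sqrt T\le\varepsilon T$ under one of the resulting flows. With Step 2,
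$$\limsup_T\frac{H_T(\varepsilon)\log^*T}T\le\frac{C^*+\kappa+\Lambda\delta}{1-6\delta/\varepsilon}.$$
Let $\delta\to0$ and then $\kappa\to0$. ∎

**Proof of Theorem 3(ii)**

*Step 1: messages and codes.* No forecast is optimal for all parameters. By compactness there are $u_1,\dots,u_J\in\Theta$ with $\Delta_0=\min_a\sum_jD(u_j,a)>0$.

Fix $c_1\in(c,C^*)$. Choose $a_0$ and a finite set $\mathcal V\subseteq\Theta_{a_0}$ such that the channel $\theta\mapsto g_\theta$ on $\mathcal V$ has capacity above $c_1$. Choose an integer $b$ so large that $M=\lfloor e^{c_1b}\rfloor$ satisfies
$$\{\log M-\log(2J)\}/(b+1)>c.\tag{A.10}$$

Define words $x_1,\dots,x_M$ of length $\ell=\binom MJ$, with one position for each $J$-subset $S$ of $\{1,\dots,M\}$. At position $S$, the words indexed by $S$ take the values $u_1,\dots,u_J$, and the others take $u_1$. For any forecast word, the regrets on any $J$ of these words thus sum to at least $\Delta_0$.

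After a fine enough quantization of $Y$, the channel on $\mathcal V$ is discrete and still has capacity above $c_1$. Below capacity, the maximal error probability can be made exponentially small in the block length [18, Ch. 5]. So there is $\rho\in(0,1)$ such that, for all large $k$, some code in $\mathcal V^{kb}$ with $M^k$ codewords has maximal error probability at most $2^{-2\rho k}$.

Let $k_1$ be a large power of 2, and put $k_{j+1}=2^{\lfloor\rho k_j\rfloor}$. Then $k_j$ properly divides $k_{j+1}$. The numbers $z_j=\rho k_j/2$ satisfy $z_1\ge1$ and $z_{j+1}\ge2^{z_j}$. Hence $k_{m+1}\ge T$ whenever $m\ge\log^*T$.

*Step 2: the family.* A path of *order* $m$ consists of $k_{m+1}$ frames, followed forever by a fixed element of $\mathcal V$. Each frame has an arbitrary message $\mu\in\{1,\dots,M\}$. A frame consists of $m$ slots of length $b$, followed by a *message part* made of $\lfloor m/\ell\rfloor$ copies of $x_\mu$. Its length $w_m$ is at most $m(b+1)$.

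For each $j\le m$, divide the frames into consecutive *$j$-groups* of $k_j$ frames. The $j$th slots of a $j$-group together carry the codeword for the $k_j$ messages of the next $j$-group. In the last group they carry a fixed codeword. The forecast $a_0$ is optimal everywhere outside the message parts.

Let $\mathcal F$ be the closure of the set of all shifts of all these paths, over all orders. Only finitely many parameters occur, so taking the closure adds no new finite words.

*Step 3: regret.* Consider the first $T$ entries of a path of order $m$ shifted by $\tau$.

If $m>T$, this window meets at most one message part. An optimal flow is determined by the endpoints of the intersection, the phase modulo $\ell$, and the message. So $O(T^2)$ flows suffice for all such $m$.

Let $m\le T$. Number the frames that begin in the window by $i=1,2,\dots$, and give an initial incomplete frame the number 0. Consider the following *decoder*, which knows $m$ and $\tau$. For frame $i\ge2k_1$, it takes the largest $j\le m$ with $2k_j\le i$. The preceding $j$-group has then been observed in full, and the decoder estimates the message of frame $i$ from its $j$th slots. For $i<2k_1$ it guesses the message 1. It issues fixed optimal forecasts for the estimated message, and $a_0$ outside the message parts.

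Each $j$ is used for at most $2k_{j+1}$ frames. So the number $E$ of wrong messages satisfies
$$\mathbb EE\le2k_1+\sum_j2k_{j+1}2^{-2\rho k_j}\le2k_1+2\sum_{j\ge1}2^{-\rho k_j}=O(1).$$

The decoder depends on $(m,\tau)$ only through three quantities:

- the order $m$;
- the time at which the frames end, truncated to $\{0,\dots,T\}$;
- $\tau$ modulo $w_mk$, where $k$ is the largest of $1,k_1,\dots,k_m$ not exceeding $T$.

There are thus $O(T^4)$ decoders. A *corrected decoder* is a decoder together with a list of $e$ pairs (frame number, message) that override its estimates. Give it weight $\{2M(T+1)\}^{-e}$, give each of the $O(T^2)$ flows weight 1, and normalize. Then $\log(1/\pi)=O((1+e)\log T)$.

For each path and each observation sequence, either one of the flows or a corrected decoder with $e=E$ issues the fixed optimal forecasts throughout. Apply the first part of Lemma 1 to that predictor and take expectations. This gives $R(T)\le O(\log T)/\eta+\eta T/2$, so $R(T)=O(\sqrt{T\log T})$.

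*Step 4: entropy.* Let $m$ be the least order with $k_{m+1}\ge T$. Then $m\to\infty$ and $m\le\log^*T$. In a path of order $m$, the first $F=\lfloor T/w_m\rfloor$ messages are arbitrary.

Fix a flow. In each frame, fewer than $J$ messages give regret below $\lfloor m/\ell\rfloor\Delta_0/J$ on the message part. Suppose the total regret is at most $\varepsilon T$. For large $T$, the true message then lies outside this short list in at most $c_2\varepsilon F$ frames, where $c_2=4\ell J(b+1)/\Delta_0$. So the flow covers at most $2^FJ^FM^{c_2\varepsilon F}$ of the $M^F$ message sequences. For small $\varepsilon$ it follows that
$$H_T(\varepsilon)\ge\Big(\frac T{(b+1)\log^*T}-1\Big)\{(1-c_2\varepsilon)\log M-\log(2J)\}.$$
By (A.10), the claim holds when $\varepsilon$ is small enough. ∎

**Proof of Corollary 2**

Use the family just constructed, with the order $m$ of Step 4 and independent uniform messages. The scores depend only on $Y'$, and all elements of $\mathcal V$ give $Y'$ the same law. At the first position of a message part, the past values of $Y'$ are therefore independent of the current message. At that position each of $u_1,\dots,u_J$ has probability at least $1/M$. The expected regret is thus at least $F\Delta_0/M=\Omega(T/\log^*T)$. ∎

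## References

[1] J. Ding, J. Zhou, and V. Tarokh, "Asymptotically optimal prediction for time-varying data generating processes," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[2] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[3] S. Pasteris, C. Hicks, V. Mavroudis, and M. Herbster, "Online convex optimisation: The optimal switching regret for all segmentations simultaneously," arXiv:2405.20824, 2024.

[4] T. Gafni, G. Iyengar, and A. Zeevi, "The cost of learning under multiple change points," arXiv:2602.11406, 2026.

[5] S. Min and D. Russo, "An information-theoretic analysis of nonstationary bandit learning," arXiv:2302.04452, 2023.

[6] K. McGoff and A. B. Nobel, "Empirical risk minimization and complexity of dynamical models," *Ann. Statist.*, vol. 48, 2020.

[7] M. Feder, N. Merhav, and M. Gutman, "Universal prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

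[8] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, vol. 2, 1956.

[9] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[10] A. S. Matveev and A. V. Savkin, "Shannon zero error capacity in the problems of state estimation and stabilization via noisy communication channels," *Int. J. Control*, vol. 80, 2007.

[11] R. M. Gray, D. S. Ornstein, and R. L. Dobrushin, "Block synchronization, sliding-block coding, invulnerable sources and zero error codes for discrete noisy channels," *Ann. Probab.*, vol. 8, 1980.

[12] J. C. Kieffer, "Zero-error stationary coding over stationary channels," *Z. Wahrsch. Verw. Gebiete*, vol. 56, 1981.

[13] J. C. Kieffer, "Perfect transmission over a discrete memoryless channel requires infinite expected coding time," *J. Combin. Inform. System Sci.*, vol. 5, 1980.

[14] V. A. Rokhlin and Ya. G. Sinai, "Construction and properties of invariant measurable partitions," *Dokl. Akad. Nauk SSSR*, vol. 141, 1961.

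[15] T. Tao, "The logarithmically averaged Chowla and Elliott conjectures for two-point correlations," *Forum Math. Pi*, vol. 4, 2016.

[16] J. H. B. Kemperman, "On the Shannon capacity of an arbitrary channel," *Indag. Math.*, vol. 36, 1974.

[17] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," in *Proc. NeurIPS*, 2017.

[18] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.
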